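\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ih}{\widehat{\imath}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}

\title{Speed--accuracy laws for decisions in Markov switching environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who chooses when to respond can buy accuracy with time. If the correct choice is fixed, an error probability $\delta$ costs a time of order $\ln(1/\delta)$. What does it cost if the correct choice keeps changing? We study environments that switch among finitely many distinguishable states as an irreducible Markov chain. When the evidence is corrupted by white noise, the fastest rule needs a mean time $\exp(\Theta(1/\delta))$. Under a geometric condition, which holds whenever all transitions are possible, we find the constant in the exponent. If every mean signal is an extreme point, we also find the volatility at which the classical law breaks down. If the evidence consists of Poisson clicks and all transitions are possible, the time is instead $\exp(\Theta(\ln^2(1/\delta)))$, and we compute two terms of the exponent. For both kinds of evidence, with all transitions possible, we identify the states about which an observer can become nearly certain. Lastly, for two symmetric alternatives in white noise, a leaky integrator with symmetric thresholds needs more than any fixed power of the optimal time as $\delta\to0$, however it is tuned.
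\end{abstract}

\section{Introduction}

A driver waiting to pull into a foggy road can look a little longer before moving. If the road stayed as it was, each extra glance would cut the risk by a constant factor. But traffic moves, and what was seen a minute ago says little about the road now. It is then no longer obvious how much safety can be gained by waiting.

In a static environment the answer is classical. The sequential probability ratio test is the fastest way to decide between two alternatives with a given accuracy~\cite{wald48}, and its extensions to many alternatives are asymptotically optimal~\cite{baum94,dragalin99}. The mean decision time is proportional to $\ln(1/\delta)$, where $\delta$ is the error probability. This law underlies drift-diffusion accounts of reaction times~\cite{bogacz06}.

Humans and rats can also accumulate evidence when the correct choice switches within a trial~\cite{glaze15,piet18}. The theory of such tasks has concentrated on the \emph{interrogation protocol}, in which the experimenter sets the response time. There the optimal error is known asymptotically for rare switches~\cite{khasminskii96}, can be computed efficiently~\cite{barendregt19}, and is approached by linear accumulators~\cite{radillo19,pambukyan26}. Veliz-Cuba, Kilpatrick, and Josi\'c~\cite{vkj} also posed the \emph{free response protocol} as a first passage problem. Their simulations showed that accuracy improves very slowly with waiting time, especially with many alternatives. They identified the information gained over an environmental epoch, $m$, as the controlling parameter. To our knowledge, the law that replaces $\ln(1/\delta)$ has not been derived.

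Here we derive it, optimizing over all decision rules, for any finite number of alternatives that switch as an irreducible Markov chain. In the diffusion model of~\cite{vkj}, the decision time is exponential in $1/\delta$. Under a condition that covers all-to-all switching, the rate is half the square of a Riemannian distance (Theorem~\ref{T:main}). When all mean signals are extreme points, we describe the whole passage from the classical law to the new one (Theorem~\ref{T:cross}). The law is not determined by $m$ alone. With Poisson clicks and all-to-all switching, the time is only exponential in $\ln^2(1/\delta)$ (Theorem~\ref{T:clicks}). Under all-to-all switching, some alternatives also have a confidence ceiling that no evidence can break, and we determine which (Theorem~\ref{T:ceiling}).

\section{The free response problem}\label{S:model}

The state $H(t)\in\{1,\dots,N\}$, $N\ge2$, jumps from $j$ to $i$ at rate $\epsilon q_{ij}$. The rates $q_{ij}\ge0$ define an irreducible chain, $q_i=\sum_{j\ne i}q_{ji}$, and $\epsilon\in(0,1]$ sets the volatility. The initial state has law $p$, with all $p_i>0$. The observer knows the model and sees a process $Y_t\in\R^d$ of one of two kinds.

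\emph{Diffusive evidence} satisfies $\d Y=\mu_{H(t)}\d t+\d W$, where $W$ is a standard Wiener process independent of $H$. This is the Gaussian continuum limit of~\cite{vkj}. We set $b_i=|\mu_i|^2/2$.

\emph{Click evidence} counts the events in $d$ Poisson streams, which are independent given $H$. Stream $k$ has rate $\nu_{ik}>0$ in state $i$. We set $\mu_i=(\ln\nu_{ik})_{k\le d}$ and $b_i=\sum_k\nu_{ik}$.

In both cases the vectors $\mu_i$ are assumed distinct. The posterior probability of state $i$ is $L_i=\rho_i/\sum_j\rho_j$, where~\cite{wonham65,rudemo72}
\begin{equation}\label{E:bayes}
\rho_i(t)=\E_\gamma\left[\exp\left(\int_0^t\mu_{\gamma(r)}\cdot\d Y_r-\int_0^tb_{\gamma(r)}\d r\right);\ \gamma(t)=i\right].
\end{equation}
The average is over an independent copy $\gamma$ of $H$. The first integral is a finite sum of increments, so Eq.~\eqref{E:bayes} is defined for each evidence path.

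A \emph{rule} is a finite stopping time $\tau$ and a report $\ih$, both based on the evidence and possibly on independent randomness. Its error is
\[
\Pr(\ih\ne H(\tau))=\E[1-L_{\ih}(\tau)].
\]
We study
\[
T(\delta)=\inf\{\E\tau:\ (\tau,\ih)\text{ has error at most }\delta\}.
\]
The \emph{threshold rule} with levels $\delta_i<1/2$ stops as soon as some $L_i\ge1-\delta_i$, and reports that $i$. Its error is at most $\sum_i\delta_i\Pr(\ih=i)$.

For diffusive evidence, let $g_i=\min_{j\ne i}|\mu_i-\mu_j|^2/2$ be the rate at which information against the closest competitor of $i$ arrives. In a static environment, $T(\delta)$ is asymptotic to~\cite{baum94,dragalin99}
\begin{equation}\label{E:wald}
T_0(\delta)=\ln(1/\delta)\sum_i\frac{p_i}{g_i}.
\end{equation}

\section{Two alternatives in a changing environment}\label{S:two}

We begin with the symmetric diffusive model, which serves as a benchmark. In this section the means are $\pm\mu$ with $\mu>0$, both switching rates equal $\epsilon$, and the prior is uniform. Put $g=2\mu^2$ and $m=g/\epsilon$. Relative to the observer's own information, the log-likelihood ratio $y=\ln(L_+/L_-)$ obeys
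\[
\d y=\left[g\tanh(y/2)-2\epsilon\sinh y\right]\d t+\sqrt{2g}\,\d B,
\]
where the innovation $B$ is a Wiener process~\cite{wonham65}.

\subsection{The optimal observer}
A standard verification argument solves this case.

\begin{proposition}\label{P:two}
For $\delta<1/2$, stopping when $|y|$ reaches $\theta=\ln\frac{1-\delta}{\delta}$ is optimal, and
\begin{equation}\label{E:two}
T(\delta)=F(\theta):=\frac1g\int_0^\theta\!\!\int_0^y\frac{\cosh^2(z/2)}{\cosh^2(y/2)}\,\e^{2(\cosh y-\cosh z)/m}\,\d z\,\d y .
\end{equation}
\end{proposition}

\begin{proof}
The function $F$ is even and nonnegative, and $F(y_t)-t$ is a local martingale. Hence $\E\tau\ge\E F(y_\tau)$ for every rule, with equality for the threshold rule. Write $F(y)=f(P)$ with $P=L_+$. Then
\[
gP^2(1-P)^2f''=1+\epsilon(2P-1)f'\ge1,
\]
so $f$ is convex, symmetric about $1/2$, and decreasing on $(0,1/2]$. The error of a rule is at least $\E\min(P_\tau,1-P_\tau)$. Jensen's inequality gives $\E f(P_\tau)\ge f(\delta)$.
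\end{proof}

Setting $m=\infty$ gives the classical formula $(\theta/g)\tanh(\theta/2)$. For finite $m$, Laplace's method gives
\[
T(\delta)\sim C\delta^2\e^{1/(m\delta)},\qquad\delta\to0 .
\]
At $m=20$, the exponential factor is $\e^5$ for $99\%$ accuracy and $\e^{50}$ for $99.9\%$ accuracy.

\subsection{Linear discounting}
A leaky integrator follows $\d v=-\lambda v\,\d t+\d Y$ from $v(0)=0$. It stops when $|v|=\theta$ and reports the sign of $v$. Under interrogation, a tuned leak comes close to the optimal accuracy~\cite{vkj}. In the discrete time Gaussian model with rare switches, it raises the error by an asymptotic factor of at most $2\ln2$~\cite{pambukyan26}. Under free response the loss is much larger.

\begin{proposition}\label{P:leak}
Fix $\mu$ and $\epsilon$. There is $c>0$ such that, for all small $\delta$, every leaky integrator with $\lambda\ge0$, $\theta>0$, and error at most $\delta$ satisfies
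\[
\ln\E\tau\ge c\,\frac{\ln(1/\delta)}{\delta}.
\]
\end{proposition}

Thus $\ln\E\tau/\ln T(\delta)\to\infty$, even if the leak and threshold are tuned anew for each $\delta$. The proof is in Appendix~\ref{A:leak}.

\section{Multiple alternatives in a changing environment}\label{S:multi}

The evidence in this section is diffusive. With $N>2$ the belief is a multidimensional, possibly degenerate diffusion, and the calculation behind Eq.~\eqref{E:two} is not available.

The following heuristic suggests the answer. To be confident of state $i$ at time $t$, the observer must rule out a recent departure from $i$. A jump to $j$ at time $t-s$ has prior weight $\epsilon q_{ji}\d s$. For small $s$, its likelihood ratio is about $\exp(-(\mu_i-\mu_j)\cdot(Y_t-Y_{t-s}))$. The odds against $i$ are therefore about $\epsilon\int V_i(Y_t-Y_{t-s})\d s$, where
\begin{equation}\label{E:V}
V_i(u)=\sum_{j\ne i}q_{ji}\,\e^{-(\mu_i-\mu_j)\cdot u},\qquad u\in\R^d .
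\end{equation}
These odds can be much smaller than $\epsilon$ only after a burst of evidence. A burst $U(s)=Y_t-Y_{t-s}$ has probability about $\exp(-\frac12\int|U'|^2)$, and
\begin{equation}\label{E:CS}
\int|U'|^2\,\d s\int V_i(U)\,\d s\ge\left(\int\sqrt{V_i(U)}\,|\d U|\right)^2 .
\end{equation}
So the most likely burst follows a shortest path in the metric $V_i(u)|\d u|^2$.

Let $D_i(R)$ be the distance in this metric from $0$ to the sphere $|u|=R$. Define
\begin{equation}\label{E:A}
D_i=\lim_{R\to\infty}D_i(R),\quad A_i=\tfrac12D_i^2\in(0,\infty],\quad A=\min_iA_i,\quad\bar A=\sum_ip_iA_i .
\end{equation}

Call $i$ \emph{extreme} if $\mu_i$ is outside the convex hull of the other means. There is then a unit vector $v$, and $r>0$, with $(\mu_i-\mu_j)\cdot v\ge r$ for all $j\ne i$. Following the ray along $v$ shows that $A_i\le2q_i/r^2$. At least one state is extreme.

Call $i$ \emph{enclosed} if $\mu_i$ is in the convex hull of $\{\mu_j:j\ne i,\ q_{ji}>0\}$. Then $V_i$ is bounded away from zero, and $A_i=\infty$. We will use the condition
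\begin{center}
(C)\quad every state is extreme or enclosed.
\end{center}
It holds if all transitions are possible. It also holds if each alternative drives its own input channel, and for birth--death chains with increasing scalar means.

\begin{theorem}\label{T:main}
For diffusive evidence and fixed $\epsilon$,
\[
0<\epsilon A\le\liminf_{\delta\to0}\delta\ln T(\delta)\le\limsup_{\delta\to0}\delta\ln T(\delta)\le\epsilon\min_{i\ {\rm extreme}}A_i<\infty .
\]
In particular, under {\rm(C)},
\begin{equation}\label{E:main}
T(\delta)=\exp\left(\frac{\epsilon A+o(1)}{\delta}\right).
\end{equation}
Under {\rm(C)}, the threshold rule with all levels equal to $\delta$ attains Eq.~\eqref{E:main}, and it reports a state with $A_i=A$ with probability tending to one.
\end{theorem}

The error thus falls only as the inverse logarithm of the time spent. The limiting set of choices does not depend on the prior: a very cautious observer reports only the states that are easiest to confirm.

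\subsection{Explicit rates}
If the evidence is scalar and $\mu_i$ is the largest or smallest mean, then
\[
A_i=\frac12\left(\int_0^\infty\Big(\sum_{j\ne i}q_{ji}\e^{-|\mu_i-\mu_j|u}\Big)^{1/2}\d u\right)^2 .
\]

Next let all $q_{ij}=1$, and let $\mu_i$ be $\sqrt g$ times the $i$th coordinate vector, so that $g_i=g$. The average $\bar a$ of the vectors $\mu_i-\mu_j$, $j\ne i$, has $|\bar a|^2=gN/(N-1)$. By convexity, $V_i(u)\ge(N-1)\e^{-\bar a\cdot u}$, with equality on the ray along $\bar a$. A path of bounded metric length that reaches a large sphere must visit a point where $V_i$ is small, and $\bar a\cdot u$ is large there. Projecting such a path onto the ray gives $D_i=2\sqrt{N-1}/|\bar a|$. With $m=g/\epsilon$ we obtain
\begin{equation}\label{E:symN}
\ln T(\delta)\sim\frac{2(N-1)^2}{N}\,\frac1{m\delta}.
\end{equation}
This agrees with Eq.~\eqref{E:two} when $N=2$. It also shows the two trends reported in~\cite[Fig.~3]{vkj}: the time needed for high accuracy grows steeply as $m$ falls and as $N$ rises.

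\subsection{The passage from static to changing environments}
We next ask how much volatility the classical law can tolerate.

\begin{theorem}\label{T:cross}
Assume diffusive evidence and {\rm(C)}, with $q$, $\mu$, and $p$ fixed. Let $\delta\to0$, let $\epsilon\in(0,1]$ depend on $\delta$ in any way, and put $x=\epsilon/\delta$.

{\rm(a)} If all states are extreme and $\limsup\bar Ax/\ln\ln(1/\delta)<1$, then $T(\delta)\sim T_0(\delta)$.

{\rm(b)} If $x\to\infty$, then, with $\bar A=\infty$ allowed,
\begin{equation}\label{E:cross}
\ln T(\delta)\sim\max\Big\{\ln\ln\frac1\delta,\ \min\Big(\bar Ax,\ \ln\frac1\epsilon\Big),\ Ax\Big\}.
\end{equation}
\end{theorem}

The constant in (a) is sharp. Suppose all states are extreme and $\liminf\bar Ax/\ln\ln(1/\delta)>1$. Either $\ln(1/\epsilon)\ge2\ln\ln(1/\delta)$ or $x\ge1/(\delta\ln^2(1/\delta))$, and in both cases (b) gives $T/T_0\to\infty$. The classical law therefore fails at
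\[
\epsilon\approx\delta\,\ln\ln(1/\delta)/\bar A .
\]

Each term of Eq.~\eqref{E:cross} corresponds to a strategy used in the proof. The first is ordinary accumulation. The term $\bar Ax$ is the cost of waiting for a burst in the initial state, with the permitted error shared among states in proportion to $A_i$. The term $\ln(1/\epsilon)$ is the cost of waiting for the environment to enter the most favorable state. The term $Ax$ is the cost of a burst there. Both theorems are proved in Appendices~\ref{A:odds}--\ref{A:proofs}.

\section{Pulsatile evidence}\label{S:clicks}

Click trains are often replaced by diffusions, and under interrogation a signal-to-noise ratio predicts accuracy well~\cite{radillo19}. Free response at high accuracy depends on rare bursts, which this approximation does not preserve. Define
\[
\kappa_i=\max_w\ \min_{j\ne i}\ \sum_kw_k\ln\frac{\nu_{ik}}{\nu_{jk}},\qquad\kappa=\max_i\kappa_i,
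\]
where $w$ ranges over probability vectors. Thus $\kappa_i$ is the most evidence per click that can be gathered against all competitors of $i$ at once. A generic $w$ makes the numbers $\mu_i\cdot w$ distinct, so $\kappa>0$.

\begin{theorem}\label{T:clicks}
For click evidence, with $\epsilon$ fixed and all $q_{ij}>0$,
\[
\ln T(\delta)=\frac{\Lambda^2}{2\kappa}+\frac{\Lambda\ln\Lambda}{\kappa}+O(\Lambda),\qquad\Lambda=\ln\frac1\delta\to\infty .
\]
The threshold rule with all levels equal to $\delta$ attains this expansion.
\end{theorem}

The proof is in Appendix~\ref{A:clicks}. In the dynamic clicks task~\cite{piet18,radillo19}, $\kappa$ is the logarithm of the ratio of the two click rates. Neither leading term involves the volatility or the overall click rate. Two tasks with the same information per epoch can therefore have decision times of entirely different orders.

\section{Limits on confidence}\label{S:ceiling}

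In a static environment, patience brings near certainty about whichever state is true. In a changing environment this can fail for every possible evidence path.

\subsection{Finitely many states}
Call $i$ \emph{exposed} if it is extreme, in the diffusive case, or if $\kappa_i>0$, in the case of clicks.

\begin{theorem}\label{T:ceiling}
Fix $\epsilon$ and let all $q_{ij}>0$. If $i$ is exposed, then $\sup_tL_i(t)=1$ almost surely. Otherwise there is $c>0$ such that $L_i(t)\le1-c$ for all $t$ and all evidence paths.
\end{theorem}

The proof is in Appendix~\ref{A:clicks}. With scalar diffusive evidence, only the two outermost alternatives can be reported at a high enough threshold.

The ceiling can be explicit. Take diffusive evidence, all $q_{ij}=1$, and a uniform prior. Suppose $\mu_i=(\mu_j+\mu_k)/2$ with $j\ne k$, and put $m=|\mu_i-\mu_j|^2/(2\epsilon)$. The noise cancels from $G=\sqrt{L_jL_k}/L_i$, and Eq.~\eqref{E:integral} below gives
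\[
\frac1\epsilon\frac{\d\ln G}{\d t}=-m+\frac1{2L_j}+\frac1{2L_k}-\frac1{L_i}\ge-m+\frac1{L_i}\Big(\frac1G-1\Big).
\]
Hence $G$ never falls below $1/(m+1)$. Since $1-L_i\ge2GL_i$, we always have $L_i\le(m+1)/(m+3)$.

\subsection{A continuum of states}
On a continuum the ceiling becomes a limit on resolution. Let $H(0)$ be uniform on a bounded interval $J$, and let $H$ be redrawn uniformly at rate $\epsilon$. Let $\d Y=H\d t+\d W$, write $L_\theta$ for the posterior density, and put $\beta=\epsilon/|J|$.

\begin{proposition}\label{P:cont}
Suppose $[\theta-r_0,\theta+r_0]\subset J$ with $r_0>0$. Let $w(c)=\int_{-r_0}^{r_0}\e^{-cr^2/2}\d r$, and let $c_*$ solve $\beta c_*w(c_*)=1$. Then $L_\theta(t)\le\beta c_*$ for all $t$ and all evidence paths. As $\beta\to0$ this bound is asymptotic to $1/(2\pi\beta)$.
\end{proposition}

\begin{proof}
The unnormalized density satisfies
\[
\frac{\d}{\d t}(\ln\rho_\theta-\theta Y)=-\frac{\theta^2}2-\epsilon+\frac\beta{L_\theta}.
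\]
For $0<r\le r_0$ put $c_r=r^{-2}\ln\big(L_\theta^2/(L_{\theta-r}L_{\theta+r})\big)$. By the inequality of arithmetic and geometric means,
\[
\dot c_r\le1+\frac{2\beta}{r^2L_\theta}\big(1-\e^{c_rr^2/2}\big)\le1-\frac{\beta c_r}{L_\theta}.
\]
So $c_r\le c$, where $c\ge0$ solves $\dot c=1-\beta c/L_\theta$ with $c(0)=0$. Integrating $L_{\theta-r}+L_{\theta+r}\ge2L_\theta\e^{-cr^2/2}$ over $r$ gives $L_\theta w(c)\le1$. Hence $\dot c\le1-\beta cw(c)$. The function $cw(c)$ increases from zero and is asymptotic to $\sqrt{2\pi c}$. Therefore $c\le c_*$ and $L_\theta\le1/w(c_*)=\beta c_*$, and the asymptotic statement follows.
\end{proof}

\section{Discussion}

A changing environment alters the way high accuracy is reached. Typical evidence leaves a residual doubt set by the volatility. To do better, the observer must wait for an unusually strong burst that excludes even a very recent switch. The decision time is then the waiting time for a rare event. This is why it depends on the tails of the evidence and on the geometry of the alternatives, and not only on the information gained per epoch.

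Some cases remain open. When (C) fails, Theorem~\ref{T:main} gives the order of $\ln T$, but its two constants may differ. The lower bound for clicks and the ceilings use all-to-all switching. We have not found prefactors for $N>2$, and Proposition~\ref{P:leak} is only a lower bound. We have also assumed memoryless switching with known rates.

Stopping problems for hidden Markov chains have been studied through the structure of their optimal policies~\cite{dayanik09,ludkovski12,gapeev16}. Small error asymptotics are known for identifying the closed class in which a chain is absorbed~\cite{dayanik22}. There the answer eventually stops changing, and the delay is logarithmic. The closest antecedents of our estimates concern scalar exponential functionals. The left tail $\e^{-c/\delta}$ appears in Dufresne's identity for Brownian motion~\cite{dufresne90}, and lognormal behavior appears in the Poisson case~\cite{bertoin04}. Potentials of the form~\eqref{E:V} connect exponential functionals of multidimensional Brownian motion to Toda systems~\cite{baudoin11}. The passage from action to length in Eq.~\eqref{E:CS} is the Jacobi--Maupertuis principle.

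Our results suggest that free response tasks can separate models which interrogation cannot easily tell apart. Linear and nonlinear discounting obey different laws at high accuracy, as do diffusive and pulsatile evidence. With three graded alternatives and all-to-all switching, an ideal observer who raises the threshold far enough stops choosing the middle one altogether.

\appendix

\begin{center}{\bf APPENDIX}\end{center}

\noindent
We first collect pathwise bounds on the posterior. For diffusive evidence we then show that high confidence is rare, construct bursts that produce it, and show that the observer is often in a position to use such a burst. These steps give Theorems~\ref{T:main} and~\ref{T:cross}. The last two sections treat clicks, ceilings, and the leaky integrator.

When $i$ is fixed we write $a_j=\mu_i-\mu_j$, and $Z_i=(1-L_i)/L_i$ for the odds against $i$. The history of $H$ and $Y$ up to time $t$ is $\cG_t$. The oscillation of a path is the diameter of its range. Positive constants $c,C$ may change from line to line. They depend on the model and on auxiliary parameters already chosen. They do not depend on $\delta$ or $t$, nor on $\epsilon$ unless it is declared fixed.

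\section{Bounds on the posterior odds}\label{A:odds}

Let $\cE_j(s,t)=\exp\big(\mu_j\cdot(Y_t-Y_s)-(b_j+\epsilon q_j)(t-s)\big)$. Splitting Eq.~\eqref{E:bayes} at the last jump gives, for $s\le t$,
\begin{equation}\label{E:integral}
\rho_j(t)=\rho_j(s)\cE_j(s,t)+\epsilon\sum_{k\ne j}q_{jk}\int_s^t\rho_k(r)\cE_j(r,t)\,\d r .
\end{equation}

Fix $i$ and a window $[t-\ell,t]$. For $j\ne i$ and $s\le\ell$, start the chain $\gamma$ from $j$ at time $t-s$, and set
\[
\Gamma_j(s)=\e^{\epsilon q_is}\,\E_\gamma\left[\exp\left(-\int_{t-s}^ta_\gamma\cdot\d Y+\int_{t-s}^t(b_i-b_\gamma)\d r\right);\ \gamma\text{ avoids }i\right].
\]
A path ending outside $i$ either avoids $i$ throughout the window, or leaves $i$ for the last time at some $t-s$. Also $\rho_i(t)\ge\rho_i(t-s)\cE_i(t-s,t)$. Hence
\begin{equation}\label{E:exit}
Z_i(t)\le Z_i(t-\ell)\max_{j\ne i}\Gamma_j(\ell)+\epsilon\int_0^\ell\sum_{j\ne i}q_{ji}\Gamma_j(s)\,\d s .
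\end{equation}

The number $n$ of jumps of $\gamma$ in time $s$ is dominated by a Poisson variable with mean $C\epsilon s$. So for $z\ge0$,
\begin{equation}\label{E:jumps}
\E_\gamma[\e^{zn};\,n\ge1]\le\exp(C\epsilon s\e^z)-1 .
\end{equation}
Let $\Omega$ be the oscillation of $Y$ on the window. Integrals of $a_\gamma$ or $\mu_\gamma$ against $\d Y$ are at most $C(n+1)\Omega$ in absolute value. Therefore
\begin{equation}\label{E:crude}
\Gamma_j(s)\le\e^{C\epsilon}\,\e^{-a_j\cdot(Y_t-Y_{t-s})+(b_i-b_j)s}+C\e^{C\Omega}\big(\exp(C\epsilon\e^{C\Omega})-1\big).
\end{equation}
In the same way, $\sum_k\rho_k$ grows by a factor of at most $\exp(C\e^{C\Omega})$ across the window. From any state, the chain ends the window in $i$ after fewer than $N$ jumps with probability at least $c\epsilon^N$. Thus $\rho_i(t)\ge c\epsilon^N\e^{-C\Omega}\sum_k\rho_k(t-\ell)$, and whatever the earlier belief,
\begin{equation}\label{E:positive}
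\ln\frac1{L_i(t)}\le N\ln\frac1\epsilon+C\e^{C\Omega}.
\end{equation}

Finally, let $h_i(\delta,t)$ be the probability that $L_i(s)\ge1-\delta$ for some $s\le t$. If a rule reports $i$ by time $t$, and $L_i$ has not reached $1-\delta_i$, its conditional error exceeds $\delta_i$. So every rule with error at most $\delta$ satisfies, for all $\delta_i\ge0$,
\begin{equation}\label{E:rule}
\delta\ge\sum_i\delta_i\big[\Pr(\ih=i)-\Pr(\tau>t)-h_i(\delta_i,t)\big].
\end{equation}

\section{High confidence is rare}\label{A:rare}

The evidence is diffusive in Appendices~\ref{A:rare}--\ref{A:proofs}. We use the upper bound in Schilder's theorem~\cite[Theorem~5.2.3]{dembo98}. For a standard Wiener process $W$ on a bounded interval and a set $\mathcal F$ of paths that is closed in the uniform norm,
\[
\limsup_{x\to\infty}x^{-1}\ln\Pr(x^{-1/2}W\in\mathcal F)\le-\inf_{\omega\in\mathcal F}\tfrac12\int|\omega'|^2 .
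\]
We call $\frac12\int|\omega'|^2$ the energy of $\omega$. It is infinite unless $\omega$ is absolutely continuous.

\begin{lemma}\label{L:rare}
Let $0<B<A_i$. For all large $x$, uniformly in $\epsilon\in(0,1]$ and $t\ge1$, the level $\delta=\epsilon/x$ satisfies $h_i(\delta,t)\le t\e^{-Bx}$. If $i$ is enclosed, then also $h_i(\delta,t)\le t\delta$.
\end{lemma}

\begin{proof}
Suppose $Z_i\le1$ on $[r,s]$. Eq.~\eqref{E:integral} and Gronwall's inequality give $\rho_i(s)\le\e^{C(s-r')}\rho_i(r')\cE_i(r',s)$ for $r'\in[r,s]$. Keeping only the term $k=i$ of the sum in Eq.~\eqref{E:integral}, for each $j\ne i$, we find
\begin{equation}\label{E:local}
Z_i(s)\ge\e^{-C(s-r)}\left[Z_i(r)\min_{j\ne i}\e^{-a_j\cdot(Y_s-Y_r)}+\epsilon\int_r^sV_i(Y_s-Y_{r'})\,\d r'\right].
\end{equation}
Choose $R$ and $\eta>0$ with $D_i(R)^2>2(1+\eta)B$. Then choose $K$ with $K\min_{|u|\le R}V_i(u)>1+\eta$. Put $M=\ln(1/\delta)/(2\max_j|a_j|)$, and note that $\delta\le1/x$.

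Assume that $L_i(s)\ge1-\delta$, and that $W$ oscillates by at most $M$ on $[s-K/x,s]\cap[0,\infty)$. Increments of $Y$ and $W$ on this window differ by at most $C/x$. If $Z_i\ge1$ somewhere in the window, apply Eq.~\eqref{E:local} from the last such time. This gives $Z_i(s)\ge c\sqrt\delta$, which is false for large $x$. So $Z_i<1$ on the window. The window cannot contain time $0$, since Eq.~\eqref{E:local} with $r=0$ would give the same contradiction. We may thus take $r=s-K/x$. As $\ln V_i$ is Lipschitz, for large $x$ we obtain
\begin{equation}\label{E:constraint}
\int_0^KV_i(W_s-W_{s-\sigma/x})\,\d\sigma\le1+\eta .
\end{equation}

Extend $W$ to negative times, and consider $s\in[(n-1)/x,n/x]$. The path $\omega(\sigma)=W_{n/x}-W_{(n-\sigma)/x}$, $0\le\sigma\le K+1$, has the law of $x^{-1/2}W$. If $L_i(s)\ge1-\delta$ for some such $s$, then either $\omega$ oscillates by more than $M$, or it lies in the closed set
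\[
\mathcal F=\Big\{\omega:\ \min_{0\le\sigma_0\le1}\int_0^KV_i\big(\omega(\sigma_0+\sigma)-\omega(\sigma_0)\big)\d\sigma\le1+\eta\Big\}.
\]
The first event has probability at most $C\exp(-cx\ln^2(1/\delta))$, by the reflection principle. For $\omega\in\mathcal F$, the choice of $K$ forces the shifted path to leave the ball of radius $R$. By Eq.~\eqref{E:CS}, its energy is at least $D_i(R)^2/(2+2\eta)>B$. Schilder's theorem and a union bound over $\lceil tx\rceil$ values of $n$ prove the first claim.

If $i$ is enclosed, choose $K$ with $K\inf V_i>1+\eta$. Then Eq.~\eqref{E:constraint} is impossible, so $h_i(\delta,t)\le Ctx\exp(-cx\ln^2(1/\delta))\le t\delta$ for large $x$.
\end{proof}

\section{Bursts that produce high confidence}\label{A:burst}

We now show that the exponent in Lemma~\ref{L:rare} is attained at extreme states.

\begin{lemma}\label{L:burst}
Let $i$ be extreme, $B>A_i$, and $M>0$. There is $c>0$ such that, for all $x>0$, $\epsilon\in(0,1]$, and $t\ge1$,
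\[
\Pr\big(Z_i(t)\le\epsilon/x\mid\cG_{t-1}\big)\ge c\,\e^{-Bx}\quad\text{on }\{Z_i(t-1)\le M\epsilon\}.
\]
\end{lemma}

\begin{proof}
The event shrinks as $x$ grows, so it suffices to treat large $x$. Take a unit vector $v$ with $a_j\cdot v\ge r>0$ for all $j\ne i$.

\emph{The shape of the burst.} Take a path from $0$ to the sphere of radius $R$ with metric length at most $D_i+\eta$. It contains a point where $\sqrt{V_i}\le(D_i+\eta)/R$. Cut the path there, and continue along the ray in direction $v$. This adds at most $2(D_i+\eta)/(rR)$ to the length. For small $\eta$ and large $R$, the total length $S$ satisfies $S^2/2<B$.

Choose $S_1>S$ with $SS_1/2<B$. Let $U_0(\sigma)$, $\sigma\ge0$, traverse this path at speed $S_1\sqrt{V_i(U_0)}$. Its energy is $SS_1/2$, and $\int_0^\infty V_i(U_0)\d\sigma=S/S_1<1$. Set
\[
U(\sigma)=U_0(\sigma)+\eta_1\big((1+\sigma)^{1/3}-1\big)v .
\]
For small $\eta_1>0$, the energy $B_1$ of $U$ is still below $B$. Moreover $V_i(U)\le V_i(U_0)$. Since $U_0$ reaches the ray in finite time,
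\begin{equation}\label{E:progress}
\int_0^\sigma\min_{j\ne i}a_j\cdot U'\ \ge\ c\sigma^{1/3}-C .
\end{equation}

\emph{Its probability.} Consider the event
\[
\sup_{0\le s\le1}|Y_t-Y_{t-s}-U(xs)|\le\eta_2 .
\]
Condition on $\cG_{t-1}$ and on the whole path of $H$. The event then asks the Wiener process $W_t-W_{t-s}$ to stay within $\eta_2$ of a path $\phi$ with $\|\phi'\|_{L^2}\le\sqrt{2B_1x}+C$. By the Cameron--Martin formula and the symmetry of a centered ball, its probability is at least
\[
\Pr\Big(\sup_{s\le1}|W_s|\le\eta_2\Big)\,\e^{-\|\phi'\|_{L^2}^2/2}\ge\e^{-Bx}
\]
for large $x$.

\emph{Its effect.} On this event, Eq.~\eqref{E:progress} shows that a path $\gamma$ which avoids $i$ and jumps $n$ times has $\int_{t-s}^ta_\gamma\cdot\d Y\ge c(xs)^{1/3}-C(n+1)$. Treating $n=0$ separately and using Eq.~\eqref{E:jumps}, we get
\[
\Gamma_j(s)\le\e^{|a_j|\eta_2}\,\e^{-a_j\cdot U(xs)}+Cs\,\e^{-c(xs)^{1/3}},\qquad s\le1 .
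\]
Eq.~\eqref{E:exit} with $\ell=1$ now gives
\[
\frac x\epsilon Z_i(t)\le CMx\,\e^{-cx^{1/3}}+\e^{\eta_2\max_j|a_j|}\frac S{S_1}+\frac Cx .
\]
This is below $1$ if $\eta_2$ is small and $x$ is large.
\end{proof}

\section{Ordinary accumulation between bursts}\label{A:drift}

Lemma~\ref{L:burst} starts from odds of order $\epsilon$. When switches are rare, the odds against the true state are driven to that level at the classical rate. For $\eta>0$ and $\epsilon'\ge\epsilon$ define
\[
\Phi_i(t)=\frac{1+\eta}{g_i}\,\one\{H(t)=i\}\,\ln\Big(1+\frac{Z_i(t)}{\epsilon'}\Big).
\]

\begin{lemma}\label{L:drift}
For each $\eta>0$ there are $\ell\ge1$, $M$, $C$, and $\epsilon_0\in(0,1/2)$ such that, for all $i$ and all $\epsilon\le\epsilon'\le\epsilon_0$,
\begin{align*}
\E[\Phi_i(t+\ell)-\Phi_i(t)\mid\cG_t]\le{}&-\ell\,\one\{H(t)=i\}+C\epsilon\ln(1/\epsilon)\\
&+C\,\one\{H(t)=i,\ Z_i(t)\le M\epsilon'\}.
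\end{align*}
\end{lemma}

\begin{proof}
Apply Appendix~\ref{A:odds} to $[t,t+\ell]$. Here $\Omega$ is at most $C\ell$ plus the oscillation of $W$. The latter is independent of $H$ and $\cG_t$, and has all exponential moments.

A switch occurs in the window with probability at most $C\epsilon$. Since $1+Z_i/\epsilon'\le1/(\epsilon L_i)$, Eq.~\eqref{E:positive} bounds the contribution of this event by $C\epsilon\ln(1/\epsilon)$. If there is no switch and $H(t)\ne i$, the increment is zero.

Suppose that $H\equiv i$ on the window, and put $\zeta=Z_i(t)/\epsilon'$. By Eqs.~\eqref{E:exit} and~\eqref{E:crude}, $Z_i(t+\ell)\le GZ_i(t)+\epsilon G'$. Here $G$ is the maximum over $j\ne i$ of the right side of Eq.~\eqref{E:crude} at $s=\ell$, and $G'=\exp(C\e^{C\Omega})$. So the increment of $\ln(1+Z_i/\epsilon')$ is at most
\[
\ln\Big(G+\frac{1+G'}{1+\zeta}\Big).
\]
This is bounded above by $C\e^{C\Omega}$, which is integrable. As $\epsilon\downarrow0$ and $\zeta\uparrow\infty$, it decreases to
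\[
\max_{j\ne i}\Big(-a_j\cdot(W_{t+\ell}-W_t)-\tfrac12|a_j|^2\ell\Big).
\]
The mean of this limit is at most $-g_i\ell+\sqrt\ell\sum_j|a_j|$. Choose $\ell$ so that this bound, multiplied by $(1+\eta)/g_i$, is below $-\ell-1$ for all $i$. Then use monotone convergence to choose $M$ and $\epsilon_0$ so that the event of no switch contributes at most $-\ell$ when $\zeta>M$. When $\zeta\le M$, it contributes at most $C$.
\end{proof}

\section{Decision times for diffusive evidence}\label{A:proofs}

We prove Theorems~\ref{T:main} and~\ref{T:cross}. Throughout, $x=\epsilon/\delta$, and $\eta>0$ is small and is sent to zero last.

\subsection{Upper bounds}
Let $i$ be extreme and $B>A_i$. We first show that the threshold rule with all levels $\delta$ has
\begin{equation}\label{E:up1}
\E\tau\le C\big(1/\epsilon+\e^{Bx}\big).
\end{equation}

Take $\ell,M,\epsilon_0$ from Lemma~\ref{L:drift}, and first let $\epsilon'=\epsilon\le\epsilon_0$. Let $n_*$ be the first $n$ with $\tau\le n\ell$. Say that $n<n_*$ is \emph{ready in $i$} if $H(n\ell)=i$ and $Z_i(n\ell)\le M\epsilon'$. By Lemma~\ref{L:burst}, such an $n$ has $n_*=n+1$ with conditional probability at least $c\e^{-Bx}$. The expected number of these $n$ is therefore at most $C\e^{Bx}$.

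Let $\bar n=\min(n_*,k)$, and let $K$ count the $n<\bar n$ with $H(n\ell)=i$. Summing Lemma~\ref{L:drift} over $n<\bar n$ gives
\[
\ell\,\E K\le C\ln(1/\epsilon)+C\e^{Bx}+C\epsilon\ln(1/\epsilon)\,\E\bar n .
\]
Let $\pi$ be the stationary law of $H$, and put
\[
f(j)=\sum_{n\ge0}\big[\Pr(H(n\ell)=i\mid H(0)=j)-\pi_i\big].
\]
Then $|f|\le C/\epsilon$, and $f(H(n\ell))+\sum_{n'<n}(\one\{H(n'\ell)=i\}-\pi_i)$ is a martingale. Hence $\E K\ge\pi_i\E\bar n-C/\epsilon$. Decrease $\epsilon_0$ so that $C\epsilon\ln(1/\epsilon)\le\ell\pi_i/2$. Letting $k\to\infty$ yields Eq.~\eqref{E:up1}.

Now let $\epsilon>\epsilon_0$. If $W$ oscillates by at most $1$ on a unit interval, Eq.~\eqref{E:positive} gives $Z_i\le C\epsilon$ at its end. Apply Lemma~\ref{L:burst} on the next unit interval. Whatever the past, $Z_i\le\delta$ at the end of the two intervals with probability at least $c\e^{-Bx}$. So $\E\tau\le C\e^{Bx}$, which completes the proof of Eq.~\eqref{E:up1}.

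Next suppose that all states are extreme and $\epsilon\to0$. Use the levels $\delta_i=(1-\eta)\delta A_i/\bar A$, and take $\epsilon'=\max(\epsilon,\min_i\delta_i/M)$. If $\epsilon'>\epsilon$, no $n<n_*$ is ready, because the rule would already have stopped. If $\epsilon'=\epsilon$, apply Lemma~\ref{L:burst} in each state, with $B=(1+\eta)A_i$ and with $\epsilon/\delta_i$ in place of $x$. Summing Lemma~\ref{L:drift} over $n$ and $i$ now gives
\begin{equation}\label{E:up2}
\E\tau\le(1+\eta+o(1))\,T_0(\delta)+C\exp\Big(\frac{1+\eta}{1-\eta}\bar Ax\Big).
\end{equation}
The probability of a switch by time $\tau$ is at most $C\epsilon\E\tau$. If this tends to zero, then $\Pr(\ih=i)\to p_i$, and the error is at most $(1-\eta+o(1))\delta$. So Eq.~\eqref{E:up2} bounds $T(\delta)$ whenever its right side is $o(1/\epsilon)$.

In Theorem~\ref{T:cross}(a) we have $\epsilon T_0\to0$, and the second term of Eq.~\eqref{E:up2} is $o(T_0)$ for small $\eta$. This gives the upper bound in (a).

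For (b), we may treat two kinds of subsequence separately. If $\bar Ax\ge(1-3\eta)\ln(1/\epsilon)$, use Eq.~\eqref{E:up1} at a state with $A_i=A$, which is extreme by (C). Otherwise $\bar A<\infty$, so all states are extreme, and $\epsilon\to0$ because $x\to\infty$. In that case $\ln(1/\delta)\le C\ln(1/\epsilon)$. Since $(1+\eta)(1-3\eta)<1-\eta$, the right side of Eq.~\eqref{E:up2} is $o(1/\epsilon)$, so that bound applies. In both cases $\ln T$ is at most $1+O(\eta)+o(1)$ times the right side of Eq.~\eqref{E:cross}.

\subsection{Lower bounds}
Consider any family of rules with errors at most $\delta$.

\emph{The term $Ax$.} Let $x\to\infty$. In Eq.~\eqref{E:rule} take all $\delta_i=(1+\eta)\delta$ and $t=\exp(Ax/(1+2\eta))$. Lemma~\ref{L:rare} gives $h_i(\delta_i,t)\to0$. Hence $\liminf\Pr(\tau>t)>0$, and $\E\tau\ge ct$. This step does not use (C).

\emph{The term $\Psi=\min(\bar Ax,\ln(1/\epsilon))$.} Let $x\to\infty$. We may assume that $\Psi\to\infty$, since a bounded $\Psi$ is dominated by $Ax$. Take $t=\exp(\Psi/(1+2\eta))$, so that $\epsilon t\to0$. Suppose that $\Pr(\tau>t)\to0$ along a subsequence. Then $\Pr(\ih=i)\to p_i$ along it.

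If $\bar A<\infty$, take $\delta_i=(1+\eta)\delta A_i/\bar A$. If $\bar A=\infty$, then some state $k$ is enclosed, by (C). In that case take $\delta_k=2\delta/p_k$ and all other levels zero. In either case Lemma~\ref{L:rare} gives $h_i(\delta_i,t)\to0$ for each positive level. Eq.~\eqref{E:rule} then implies $\delta\ge(1+\eta-o(1))\delta$, a contradiction. So again $\E\tau\ge ct$.

\emph{The classical term.} Suppose $x\le C\ln\ln(1/\delta)$. This covers (a), and it covers (b) whenever $\ln\ln(1/\delta)$ exceeds $Ax$. We use the standard change of measure of sequential analysis. Let ${\rm P}_j$ be the law of the evidence when the state is frozen at $j$, and put $t_i=(1-\eta)\ln(1/\delta)/g_i$. The event that $H\equiv j$ on $[0,t_i]$ has probability $p_j\e^{-\epsilon q_jt_i}\to p_j$. Hence ${\rm P}_j(\tau\le t_i,\ \ih\ne j)\le C\delta$ for every $j$.

Choose $j$ attaining $g_i$. Under ${\rm P}_i$, the log-likelihood ratio of $i$ to $j$ at time $t_i$ is Gaussian with mean $g_it_i$ and variance $2g_it_i$. It is below $(1-\eta/2)\ln(1/\delta)$ with probability tending to one. Thus
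\[
{\rm P}_i(\tau\le t_i,\ \ih=i)\le\delta^{-1+\eta/2}\,C\delta+o(1)\to0 .
\]
It follows that ${\rm P}_i(\tau>t_i)\to1$ for each $i$, and $\E\tau\ge(1-\eta-o(1))T_0(\delta)$.

These bounds complete the proof of Theorem~\ref{T:cross}. For fixed $\epsilon$, the first lower bound and Eq.~\eqref{E:up1} give the estimates in Theorem~\ref{T:main}. Under (C), Eq.~\eqref{E:up1} and Markov's inequality show that the threshold rule stops by time $t=\e^{(A+\eta)x}$ with probability tending to one. If $A_j>A+\eta$, then $h_j(\delta,t)\to0$ by Lemma~\ref{L:rare}. This proves the statement about the reported state.

\section{Clicks and ceilings}\label{A:clicks}

In this section $\epsilon$ is fixed and all $q_{ij}>0$. The next lemma holds for both kinds of evidence.

\begin{lemma}\label{L:entry}
For $t>0$, put $S(r)=\sum_{j\ne i}\e^{-a_j\cdot(Y_t-Y_{t-r})}$. For every evidence path there is $s\in[0,t]$ with
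\[
Z_i(t)\ge c\Big[\e^{-Cs}S(s)+\int_0^s\e^{-Cr}S(r)\,\d r\Big].
\]
\end{lemma}

\begin{proof}
Decompose $\rho_i(t)$ according to the time $s$ since the last entry into $i$. This defines a measure $\mathfrak m$ on $[0,t]$. It has density $\epsilon\sum_{k\ne i}q_{ik}\rho_k(t-s)\cE_i(t-s,t)$ and an atom of mass $p_i\cE_i(0,t)$ at $s=t$. By Eq.~\eqref{E:integral},
\[
\mathfrak m([r,t])=\rho_i(t-r)\cE_i(t-r,t),
\]
so its total mass is $\rho_i(t)$. For $j\ne i$ let $f_j(s)=\cE_j(t-s,t)/\cE_i(t-s,t)$. The term $k=i$ in Eq.~\eqref{E:integral} gives
\[
\rho_j(t)\ge\epsilon q_{ji}\int\mathfrak m(\d s)\int_0^sf_j(r)\,\d r .
\]
We also have
\[
\int\e^{-s}f_j(s)\,\mathfrak m(\d s)\le p_i\cE_j(0,t)+\epsilon\sum_{k\ne i}q_{ik}\int_0^t\e^{-s}\rho_k(t-s)\cE_j(t-s,t)\,\d s .
\]
By Eq.~\eqref{E:integral}, the first term is at most $(p_i/p_j)\rho_j(t)$, and a term with $k\ne j$ is at most $(q_{ik}/q_{jk})\rho_j(t)$. The term $k=j$ is at most $q_{ij}\rho_j(t)$, since $\rho_j(t-s)\cE_j(t-s,t)\le\rho_j(t)$.

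Add the two bounds, sum over $j\ne i$, and divide by $\rho_i(t)$. As $\sum_jf_j(s)\ge\e^{-Cs}S(s)$, the odds $Z_i(t)$ dominate an average over $s$ of the claimed expression. They therefore dominate its value at some $s$.
\end{proof}

\subsection{The lower bound for clicks}
Let $n(r)$ count the clicks in $(t-r,t]\cap(0,\infty)$. By the definition of $\kappa$, we have $S(r)\ge\e^{-\kappa n(r)}$. Suppose that $L_i(t)\ge1-2\delta$. Since $n(r)$ is nondecreasing, Lemma~\ref{L:entry} implies
\[
\int_0^1\e^{-\kappa n(r)}\d r\le C_0\delta
\]
for a constant $C_0$. (If $s<1$, the term $S(s)$ controls the integral over $[s,1]$.) Hence $n(1)\ge n:=\lfloor(\Lambda-\ln C_0)/\kappa\rfloor$. Let $z_k$ be the gap between the $k$th and $(k+1)$th most recent clicks. Then
\[
\sum_{k=1}^{n-1}z_k\e^{-\kappa k}\le C_0\delta .
\]

The pooled clicks can be realized as a subset of a Poisson process of rate $b=\max_jb_j$. The expected number of $n$-tuples of its points in $[0,t]$ whose gaps lie in this simplex is at most $tb^n$ times the volume of the simplex. Therefore
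\[
h_i(2\delta,t)\le t\,b^n\,\frac{(C_0\delta)^{n-1}\e^{\kappa n(n-1)/2}}{(n-1)!}
\le t\exp\Big(-\frac{\Lambda^2}{2\kappa}-\frac{\Lambda\ln\Lambda}\kappa+C\Lambda\Big).
\]
Choose $t$ so that the right side equals $1/(4N)$. Eq.~\eqref{E:rule} with all $\delta_i=2\delta$ gives $\Pr(\tau>t)\ge1/(4N)$. This is the lower bound in Theorem~\ref{T:clicks}.

\subsection{The upper bound for clicks}
Let $\kappa_i>0$, and let $w$ attain the maximum that defines it. Choose a sequence of streams whose first $k$ terms contain each stream $l$ a total of $kw_l+O(1)$ times. Any $k$ consecutive clicks from this sequence raise $a_j\cdot Y$ by at least $\kappa_ik-C$, for every $j\ne i$.

Consider the event that $(t-1,t]$ contains exactly $n$ clicks, placed as follows. The $k$th most recent belongs to the $k$th stream of the sequence. It occurred between $\e^{-\kappa_i(n-k+1)}$ and $\e^{-\kappa_i(n-k)}$ time units before $t$. Given the past and the path of $H$, this event has probability at least
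\[
\e^{-b}\prod_{k=1}^nc\,\e^{-\kappa_i(n-k)}\ge\exp(-\kappa_in^2/2-Cn).
\]
On it, a path $\gamma$ that avoids $i$ and jumps $l$ times has $\int_{t-s}^ta_\gamma\cdot\d Y\ge\kappa_in(s)-C(l+1)$. By Eq.~\eqref{E:jumps}, $\Gamma_j(s)\le C\e^{-\kappa_in(s)}$. The endpoints above divide $[0,1]$ into $n+1$ intervals, and each contributes at most $\e^{-\kappa_i(n-1)}$ to $\int_0^1\e^{-\kappa_in(s)}\d s$. So Eq.~\eqref{E:exit} gives
\[
Z_i(t)\le C\big(Z_i(t-1)+n\big)\e^{-\kappa_in}.
\]
The preceding unit interval has no clicks with probability at least $\e^{-b}$, and then $Z_i(t-1)\le C$ by Eq.~\eqref{E:positive}.

Take $n=\lceil(\Lambda+\ln\Lambda+C_1)/\kappa_i\rceil$ with $C_1$ large. Then $Z_i(t)\le\delta$ for small $\delta$. Whatever the past, each period of length two thus succeeds with probability at least $\exp(-\kappa_in^2/2-Cn)$. Choosing $\kappa_i=\kappa$ completes the proof of Theorem~\ref{T:clicks}.

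\subsection{Ceilings}
If $i$ is not exposed, every possible increment $u$ of $Y$ has $a_j\cdot u\le0$ for some $j\ne i$. Then $S\ge1$ in Lemma~\ref{L:entry}, so $Z_i$ is bounded below by a positive constant.

Let $i$ be exposed, and fix a small $\delta>0$. In each period of length two, $Z_i$ falls below $\delta$ with conditional probability bounded away from zero. For clicks this was just shown. For diffusive evidence it follows from Eq.~\eqref{E:positive} and Lemma~\ref{L:burst}, as in the proof of Eq.~\eqref{E:up1}. So this happens eventually, almost surely. This proves Theorem~\ref{T:ceiling}.

\section{The leaky integrator}\label{A:leak}

Here $\mu$ and $\epsilon$ are fixed, and constants do not depend on $\lambda$ or $\theta$. The bound in Proposition~\ref{P:leak} is decreasing in $\delta$, so we may let $\delta$ be the exact error.

Let $P_\pm(v)$ be the density of the expected time spent at $v$ in state $\pm$ before stopping. These functions are continuous, positive on $(-\theta,\theta)$, and zero at $\pm\theta$. By symmetry $P_+(v)=P_-(-v)$. On $(0,\theta)$ they solve the forward equations
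\[
\tfrac12\partial_v^2P_\pm+\partial_v\big((\lambda v\mp\mu)P_\pm\big)+\epsilon(P_\mp-P_\pm)=0 .
\]
The outward fluxes $-\frac12\partial_vP_\pm(\theta)$ are $(1-\delta)/2$ and $\delta/2$, respectively.

Put $S=P_++P_-$ and $\varphi=P_-/S$. We regard both as functions of $\xi=\theta-v$, and use primes for $\xi$-derivatives. Integrating the forward equations from the threshold gives
\begin{align}
S'&=1+2\lambda vS-2\mu(1-2\varphi)S,\label{E:S}\\
\varphi'+\frac{\varphi-\delta}S&=4\mu\varphi(1-\varphi)-\frac{2\epsilon}S\int_0^\xi(1-2\varphi)S,\label{E:phi}
\end{align}
with $S(0)=0$, $\varphi(0)=\delta$, and $\varphi(\theta)=1/2$. If $Q$ denotes the right side of Eq.~\eqref{E:phi}, then
\begin{equation}\label{E:voc}
\varphi(\xi)=\delta+\int_0^\xi\exp\Big(-\int_r^\xi\frac1S\Big)Q(r)\,\d r .
\end{equation}
Until $\varphi$ first reaches $1/2$ we have $Q\le4\mu\varphi$, so $\varphi(\xi)\le\delta\e^{4\mu\xi}$ by Gronwall's inequality. Therefore $\delta>0$ and
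\begin{equation}\label{E:theta}
\theta\ge\frac1{4\mu}\ln\frac1{2\delta}.
\end{equation}

For small $\delta$ it follows that $\theta\ge8$, and that $\varphi\le C\delta\le1/4$ on $[0,1]$. With $k=\lambda\theta+\mu$, Eq.~\eqref{E:S} gives $1-2\mu S\le S'\le1+2kS$. The first inequality yields $S(\xi)\ge c\xi$ on $[0,1]$. For $\xi\in[1/2,1]$, the second then yields
\[
S(\xi)\le1+2k\int_0^\xi S\le(C+2k)\int_0^\xi S .
\]
Using these estimates in Eq.~\eqref{E:voc}, we find
\[
0\le\varphi(1)\le C\delta-\frac c{C+2k}.
\]
Hence $\lambda\theta\ge c/\delta$ for small $\delta$.

Finally, for $\xi\le\theta/2$, Eq.~\eqref{E:S} gives $S'\ge(\lambda\theta-2\mu)S\ge\lambda\theta S/2$. Since $S(1)\ge c$,
\[
\E\tau=2\int_0^\theta S\ge\int_{\theta/2-1}^{\theta/2}S\ge c\,\e^{\lambda\theta^2/8}.
\]
Together with Eq.~\eqref{E:theta} and $\lambda\theta\ge c/\delta$, this proves Proposition~\ref{P:leak}.

\end{document}
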